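# Adam Prunes Wide Networks: Width-Independent Sparsity on the Interpolation Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained with Adam lose whole neurons far more often than networks trained with SGD. Existing explanations describe how a unit decays once it receives little gradient, but they do not bound the number of units that survive. We prove such a bound under label noise, in the limit of small learning rate. From almost every initialization at which gradient flow fits the data, Adam with an arbitrarily weak $\ell_2$ penalty approaches a network whose number of live units per layer is bounded in terms of the size of the training set alone. The bound is independent of the depth and of all widths. It covers gated neurons such as SwiGLU, attention heads, and ReLU neurons whose kink is rounded at an arbitrarily fine scale. For a two-layer network with $n$ training outputs, at most $n$ neurons remain live. For exact ReLU, the same bounds hold at every local minimizer of Adam's implicit regularizer. In contrast, SGD with the same noise and penalty can keep every neuron on the same time scale.

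## 1 Introduction

A wide network can represent the same function with a few units or with many. The training loss does not distinguish these representations, so the choice falls to the optimizer. *How many of the available units does training actually use?*

For Adam (Kingma and Ba, 2015), experiments suggest that the answer can be far below the width. Yaguchi et al. (2018) and Mehta et al. (2019) found that Adam with a small $\ell_2$ penalty switches off a large share of neurons and filters, while SGD does so much less. Dormant neurons have since been documented in reinforcement learning (Sokar et al., 2023) and in language models (Voita et al., 2024).

The penalty alone cannot account for this. If a ReLU neuron is replaced by $q$ copies with all weights scaled by $q^{-1/2}$, neither the function nor the penalty changes. Neither does the trace of the Hessian, which is the implicit regularizer of SGD with label noise. Representer theorems accordingly show only that narrow solutions *exist* (Rosset et al., 2007; Jacot et al., 2022). To our knowledge, it has remained open whether Adam is driven to them, and whether the number of surviving units stays bounded as the width grows.

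**Our Contributions.** We answer both questions affirmatively for training with label noise and a small learning rate.

1. In Section 4, we show that Adam follows a flow on the interpolation manifold, and that from almost every starting point this flow ends at a *second-order* stationary point of its regularizer. The analysis allows second moments to vanish, as they do when units die.
2. In Section 5, we show that the live units at such a point are linearly independent in a precise sense. This leaves at most $n$ live units in a two-layer network. At any depth it leaves at most $D^2$ per layer, where $D$ depends only on the size of the training set.
3. In Section 6, we give a problem on which SGD keeps all $M$ neurons and Adam keeps at most one.

## 2 Related Work

**Dying Units.** Yaguchi et al. (2018) analyze the fast decay, under Adam, of weights that receive no gradient from the data. Mehta et al. (2019) give experimental evidence that rarely active features are penalized more heavily by adaptive methods. For SGD, Chen et al. (2023) give conditions under which sets of simpler subnetworks are locally attractive. Wan et al. (2024) obtain compressibility by injecting heavy-tailed noise. None of these works gives a width-independent bound on the number of surviving units.

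**Sparse Representer Theorems.** Carathéodory's theorem gives minimizers with few neurons for regularized two-layer networks (Rosset et al., 2007). For deep homogeneous networks with weight decay, a width quadratic in the sample size suffices (Jacot et al., 2022; Shenouda et al., 2024). Dense minimizers exist alongside these sparse ones. An explicit concave penalty excludes the dense ones (Ge et al., 2011; Pieper and Petrosyan, 2022; Nakhleh and Nowak, 2025). We use the same vertex argument, with the concavity supplied by the optimizer. A new difficulty is that Adam's regularizer depends on the backward pass, and so couples all layers.

**Implicit Bias near a Manifold of Minimizers.** SGD with label noise reduces the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021). Li et al. (2022) derived its limiting flow, building on Katzenberger (1991). For Adam, Li, Wen and Lyu (2025) identified the sharpness term in (2) below when $1-\beta_2=\Theta(\eta^2)$, using a projection that depends on the preconditioner. Zhang et al. (2026) obtained the same sharpness measure in the range of $\beta_2$ that we use. The regularizer and the slow-limit description are due to these works. We reprove the limit in the form we need, for the reasons given in Section 4.3.

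## 3 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm. The map $f:\mathbb R^p\to\mathbb R^n$ sends the parameters to all outputs of the network on the training set. Its Jacobian is $J$, and $J_c$ is the column of $J$ for parameter $c$.

**Loss Functions.** Step $k$ uses the loss $\ell(f(\theta),\xi_k)$, where the $\xi_k$ are i.i.d. and independent of the initialization. Let $L(\theta)=\mathbb E\,\ell(f(\theta),\xi)$.

**Assumption 3.1 (Label noise).** The function $\ell(y,\xi)$ is smooth in $y$, and each derivative is bounded on compact sets, uniformly in $\xi$. There are $y^*\in\mathbb R^n$, $K\succ0$ and $\alpha>0$ such that, at $y=y^*$,
$$\mathbb E\,\nabla\ell=0,\qquad \mathbb E\,\nabla^2\ell=K,\qquad \mathbb E\,\nabla\ell\,\nabla\ell^\top=\alpha K .$$

This holds for mini-batch squared loss with fresh, bounded, centered label noise of constant variance. It also holds for cross-entropy when $f$ lists logit differences and labels are drawn afresh from the target probabilities.

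**Assumption 3.2 (Interpolation manifold).** The map $f$ is $C^5$ and subanalytic, and $J$ has rank $n$ on $\Gamma=f^{-1}(y^*)$.

Compositions of analytic maps and $C^5$ semialgebraic maps meet the first condition. The rank condition then holds for almost every $y^*$, by Sard's theorem applied to an analytic stratification.

Let $U$ be the set of points from which the gradient flow of $L$ converges to a point of $\Gamma$, and let $\Phi:U\to\Gamma$ be the limit map. Here $L$ is $C^4$ and $\Gamma$ is a manifold of local minimizers with nondegenerate normal Hessian. In this situation $U$ is an open neighborhood of $\Gamma$ and $\Phi$ is $C^2$ (Falconer, 1983; see Arora et al., 2022).

**Adam.** Fix $\beta_1\in[0,1)$, $\epsilon>0$, $\lambda\ge0$ and $r\in(1,2)$. Let $\gamma=1-\beta_2=\Theta(\eta^r)$. Starting from $m_0=v_0=0$, and omitting bias correction, Adam iterates
$$
\begin{aligned}
g_k&=J(\theta_k)^\top\nabla\ell(f(\theta_k),\xi_k)+\lambda\eta\,\theta_k,\\
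m_{k+1}&=\beta_1m_k+(1-\beta_1)g_k,\qquad v_{k+1}=(1-\gamma)v_k+\gamma\, g_k^{\odot2},\\
\theta_{k+1}&=\theta_k-\eta\, m_{k+1}/(\sqrt{v_{k+1}}+\epsilon).
\end{aligned}
$$
The penalty has coefficient $\lambda\eta$, so it acts on the same time scale as the noise. We write $k_T=\lfloor T\eta^{-2}\rfloor$.

**Layers and Units.** Let $N$ be the number of tokens in the training set. For a multilayer perceptron (MLP), this is the number of examples. A *layer* of width $M$ receives $H\in\mathbb R^{d\times N}$, possibly containing a constant row, and returns
$$Y=\sum_{j=1}^M u_j\in\mathbb R^{d'\times N},\qquad u_j=W_j^{\rm out}\,\sigma(Z_j),\qquad Z_j=W_j^{\rm in}H. \tag{1}$$
The matrix $W^{\rm in}$ stacks the blocks $W_j^{\rm in}$, and $W^{\rm out}$ concatenates the blocks $W_j^{\rm out}$. Both are trained, and they enter the network only through (1). The rest of the network is arbitrary. We consider three kinds of unit.

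- **Gated neuron.** Here $Z_j$ has two rows and $\sigma(z,z')=z\odot\psi(z')$ with $\psi$ analytic, as in SwiGLU and GEGLU. The weights producing $z'$ are the *gate weights*.
- **Attention head.** Here $Z_j$ holds values, queries and keys, and $\sigma$ is softmax attention. The query and key weights are the gate weights.
- **ReLU neuron.** Here $Z_j=z$ is a single row, and there are no gate weights.

To meet Assumption 3.2, we round the ReLU kink as follows. Fix any $\tau\in(0,1)$. Let $\chi$ be a $C^5$ piecewise polynomial equal to ReLU outside $(-1,1)$. Let $\varsigma>0$ be a $C^5$ semialgebraic function with $\varsigma(z)=\tau|z|$ for $|z|\ge\tau$ and $\varsigma(z)\le\tau^2$ otherwise. The *rounded ReLU* is
$$\sigma(z)_i=\varsigma(z)\,\chi\big(z_i/\varsigma(z)\big).$$
It equals $\mathrm{ReLU}(z_i)$ whenever $|z_i|\ge\varsigma(z)$. The rounding radius follows the neuron's overall scale on the training set, so $\sigma$ is positively homogeneous on $\{|z|>\tau\}$. By *exact ReLU* we mean the usual activation. In that case we set $\tau=0$ and define $J$ by backpropagation with $\mathrm{ReLU}'(0)=0$.

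The weights of a unit that are not gate weights are its *linear weights*. All three kinds of unit share one property: **multiplying the linear weights of unit $j$ by $\sqrt t$ multiplies $u_j$ by $t$.** For the rounded ReLU this holds for $t$ near $1$ when $|Z_j|>\tau$.

Finally, let $N'$ count the pairs (output, token) between which the architecture allows backpropagation, and set
$$D=N+N'.$$
Always $D\le N(n+1)$. For a scalar-output MLP with gated or exact ReLU neurons, each output sees one example, so $D=2n$.

## 4 Limiting Dynamics of Adam

### 4.1 The Slow Flow

Let $\rho_c(\theta)=(\alpha J_c^\top KJ_c)^{1/2}$. On $\Gamma$, this is the root mean square of the $c$-th coordinate of the data gradient. Define
$$R(\theta)=\frac14\sum_{c=1}^p\phi\big(\rho_c(\theta)^2\big)+\frac\lambda2|\theta|^2,\qquad \phi(v)=\int_0^v\frac{ds}{\sqrt s+\epsilon}. \tag{2}$$
As $\epsilon\to0$, the first term on $\Gamma$ becomes a multiple of $\mathrm{tr}\,\mathrm{Diag}(\nabla^2L)^{1/2}$.

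**Definition 4.1 (Slow flow).** The slow flow on $\Gamma$ is
$$\dot\zeta=-\Pi\,\nabla R(\zeta),\qquad \Pi=S-SJ^\top(JSJ^\top)^{-1}JS,\qquad S=\mathrm{Diag}\Big(\frac1{\rho(\zeta)+\epsilon}\Big). \tag{3}$$

The matrix $\Pi$ is symmetric, positive semidefinite and locally Lipschitz in $\zeta$. Its range is the tangent space $\ker J$. The function $R$ is $C^2$, because $x\mapsto\phi(|x|^2)$ has the $C^1$ gradient $2x/(|x|+\epsilon)$.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\theta_0\in U$ and $T>0$. Suppose the slow flow from $\zeta(0)=\Phi(\theta_0)$ exists on $[0,T]$. Then $\theta_{k_T}\to\zeta(T)$ in probability as $\eta\to0$.*

### 4.2 Where the Flow Ends

**Definition 4.2 (Stable point).** A point of $\Gamma$ is *stable* if the restriction $R|_\Gamma$ has zero gradient and positive semidefinite Hessian there.

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold. For Lebesgue-almost every $\theta_0\in U$, if the slow flow from $\Phi(\theta_0)$ is bounded, then it converges to a stable point. If $\lambda>0$, the flow is always bounded.*

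The proofs are in Appendices A and B.

### 4.3 Main Obstacles and Proof Ideas

The limit theorems of Li, Wen and Lyu (2025) and Zhang et al. (2026) assume a compact manifold and a preconditioner that is smooth in $v$ up to $v=0$. Our manifolds are typically unbounded, and $1/(\sqrt v+\epsilon)$ is not differentiable at the value taken by a dead unit. We therefore work with $\sqrt{v_k}$. It can rise abruptly, but it can fall by only a fraction $\gamma$ per step. Since it is bounded, controlling its decreases also controls its increases.

First-order stationarity cannot imply pruning, because the flow keeps identical copies of a neuron identical. We need second-order information. The vector field in (3) is only Lipschitz, so we prove saddle avoidance by a direct cone argument.

## 5 Adam's Provable Pruning with Label Noise

### 5.1 A Width-Independent Bound

**Definition 5.1 (Live and dormant units).** Let unit $j$ have $p_j$ weights in total.

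- A ReLU neuron is *dormant* if $|Z_j|\le\tau$, or if $\rho_c=0$ for all of its weights.
- A gated neuron or attention head is *dormant* if $p_j^{-1}\sum_{c\ \rm linear}\rho_c\le4\epsilon$.

Every other unit is *live*.

Thus a dormant ReLU neuron has negligible preactivations, or receives no data gradient at all. For a dormant gated unit, the average gradient scale of the linear weights is at the level of Adam's stabilizer $\epsilon$.

**Theorem 5.1 (Adam prunes).** *Let Assumptions 3.1 and 3.2 hold and let $\lambda>0$. Draw $\theta_0$ from any distribution on $U$ that has a density. Then there is a random point $\theta_\infty\in\Gamma$ such that, for every $\delta>0$,*
$$\lim_{T\to\infty}\ \limsup_{\eta\to0}\ \mathbb P\big(|\theta_{k_T}-\theta_\infty|>\delta\big)=0,$$
*and the following hold almost surely.*

1. *Every layer of $\theta_\infty$ has at most $D^2$ live units.*
2. *If the network has two layers, meaning that $H$ is the data and $f$ is a fixed linear function of $Y$, then at most $n$ units are live.*

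**Theorem 5.2 (Exact ReLU).** *For a network of exact ReLU neurons and $\lambda>0$, conclusions 1 and 2 hold at every local minimizer of $R$ on $\Gamma$. In particular, a scalar-output MLP of any depth has at most $4n^2$ live neurons per layer. Conclusion 2 also holds for $\lambda=0$.*

The counts do not depend on the widths, the depth, $\lambda$, $\epsilon$ or $\tau$. We prove both theorems through two lemmas. In these lemmas, $\theta\in\Gamma$ is a stable point or, for exact ReLU, a local minimizer. In either case, consider a smooth curve in $\Gamma$ through $\theta$ along which $R$ is twice differentiable. At $\theta$, the first derivative of $R$ along this curve vanishes and the second is nonnegative.

### 5.2 Redundant Units Are Unstable

Fix a layer. The *footprint* of unit $j$ is what it adds to the forward pass and to each backward pass:
$$F_j=\Big(u_j,\ \big((W_j^{\rm in})^\top\,\partial f_\mu/\partial Z_j\big)_{\mu=1}^n\Big).$$
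In a two-layer network, we instead let $F_j\in\mathbb R^n$ be the unit's contribution to $f$.

**Lemma 5.1.** *At $\theta$, the footprints of the live units of a layer are linearly independent.*

*Proof.* Suppose $\sum_j\delta_jF_j=0$, where $\delta\ne0$ is supported on live units. For small $s$, put $t_j=1+s\delta_j$. Let $\theta(s)$ be obtained by multiplying the linear weights of each unit $j$ by $\sqrt{t_j}$.

The layer now returns $\sum_jt_ju_j=Y$. So every forward value outside the layer is unchanged, and $\theta(s)\in\Gamma$. The backward signals $\partial f_\mu/\partial Y$ entering the layer are also unchanged. As a function of $H$, unit $j$ has been multiplied by $t_j$. Its contribution to $\partial f_\mu/\partial H$ is therefore multiplied by $t_j$, and the sum of these contributions is unchanged. Hence $J_c$ is unchanged for every parameter outside the layer.

In the two-layer case, $f=\sum_jt_jF_j$ is unchanged, $\partial f_\mu/\partial Y$ is constant, and there are no other parameters.

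Now differentiate the scaling property with respect to the weights of unit $j$. This shows that $J_c$ is multiplied by $\sqrt{t_j}$ for a linear weight, and by $t_j$ for a gate weight. The penalty is affine in $s$. Thus, with $\rho_c=\rho_c(\theta)$,
$$R(\theta(s))=\text{affine}(s)+\frac14\sum_j\Big[\sum_{c\ \text{linear in }j}\phi(t_j\rho_c^2)+\sum_{c\ \text{gate in }j}\phi(t_j^2\rho_c^2)\Big].$$
The second derivative at $s=0$ is $-\frac18\sum_j\delta_j^2\kappa_j$, where
$$\kappa_j=\sum_{c\ \text{linear in }j}\frac{\rho_c^3}{(\rho_c+\epsilon)^2}-4\epsilon\sum_{c\ \text{gate in }j}\frac{\rho_c^2}{(\rho_c+\epsilon)^2}.$$

A live ReLU neuron has no gate weights and has some $\rho_c>0$, so $\kappa_j>0$. For the other live units, the inequality $\rho^3/(\rho+\epsilon)^2\ge\rho-2\epsilon$ gives
$$\kappa_j\ge\sum_{c\ \rm linear}\rho_c-4\epsilon p_j>0.$$
The second derivative is therefore negative, a contradiction. ∎

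Lemma 5.1 holds at every width and for every $\lambda\ge0$. For example, no live neuron is a rescaled copy of another.

### 5.3 Footprints Span Few Dimensions

Counting entries bounds the number of live units by $Nd'+N'd$. This still depends on the widths of the neighboring layers. The next lemma removes that dependence.

**Lemma 5.2.** *If $\lambda>0$, then $W^{\rm in}$ and $W^{\rm out}$ have rank at most $D$ at $\theta$.*

*Proof.* Let $W$ be either matrix. It enters the network through a single product $Z=WX$, where $X$ has $N$ columns. Let $Q$ be the orthogonal projection onto the column span of $X$. Let $P$ be the orthogonal projection onto the span of all columns of the matrices $\partial f_\mu/\partial Z$. Then $\operatorname{rank}Q\le N$ and $\operatorname{rank}P\le N'$.

Put $E=(I-P)W(I-Q)$. We have $EX=0$ and $E^\top\partial f_\mu/\partial Z=0$ for all $\mu$. Replacing $W$ by $W+sE$ therefore changes no forward or backward signal. So $f$ and $J$ are unchanged, and $R$ changes by exactly $\lambda(s+s^2/2)|E|^2$. Stationarity forces $E=0$. Hence $W=PW+(I-P)WQ$ has rank at most $N'+N$. ∎

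*Proof of Theorems 5.1 and 5.2.* A footprint has $N$ columns in the column space of $W^{\rm out}$. Its remaining columns lie in the row space of $W^{\rm in}$ and vanish outside $N'$ fixed positions. By Lemma 5.2, all footprints of the layer lie in one space of dimension at most $(N+N')D=D^2$. In a two-layer network they lie in $\mathbb R^n$. Lemma 5.1 gives both counts, which proves Theorem 5.2.

For Theorem 5.1, let $\theta_\infty$ be the limit of the slow flow from $\Phi(\theta_0)$. By Theorem 4.2, it almost surely exists and is stable, so the counts apply to it. The convergence statement follows from Theorem 4.1 and dominated convergence. ∎

**Remark 5.1 (No penalty).** The penalty was used only for boundedness and for Lemma 5.2. When $\lambda=0$, almost every bounded slow flow still ends with at most $Nd'+N'd$ live units per layer, and at most $n$ in a two-layer network.

### 5.4 Example: Two-Layer Networks

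In a two-layer network, $F_j=\sum_c\theta_cJ_c$, where the sum runs over the outgoing weights of unit $j$. This gives dormancy a concrete meaning. Let $\lambda>0$.

**Gated neurons.** The point $\Phi(\theta_0)$ does not depend on $\epsilon$, and $\phi(\rho^2)\le2\rho$. Hence the bound $|\theta_\infty|^2\le2R(\Phi(\theta_0))/\lambda$ is uniform in $\epsilon$. Deleting all dormant neurons therefore changes the training outputs by at most $C\epsilon$, with $C$ independent of $\epsilon$.

**ReLU neurons.** A neuron with all $\rho_c=0$ has $F_j=0$. Wherever the scaling property applies, shrinking such a neuron stays in $\Gamma$ and changes only the penalty. Thus at most $n$ rounded neurons have $|Z_j|>\tau$. In Theorem 5.2, at most $n$ exact neurons have any nonzero weight.

The count $n$ is nearly optimal. A piecewise linear function through $n$ points on a line with alternating labels has at least $n-2$ kinks, so it needs at least $n-2$ live exact ReLU neurons. For simple targets, however, the global minimizers of $R$ are compressible to a size that is independent of $n$ as well.

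**Proposition 5.1.** *Consider $x\mapsto\sum_{j\le M}a_j\,\mathrm{ReLU}(w_j^\top x)$ on inputs $x_i\in[-1,1]^d$ whose last coordinate is $1$. Let $\alpha K=I/n$, $\lambda\in[0,1]$ and $\epsilon\le1/n$. Suppose the targets come from such a network with $M_*\le M$ neurons satisfying $|a_j|\le1$ and $\|w_j\|_1\le1$. Then, for every $s\ge1$, every global minimizer of $R$ on $\Gamma$ has a subnetwork of at most $s$ neurons whose mean absolute training error is at most $M_*^2(d+4)^2/s$.*

*Proof.* Every $\rho_c$ of the teacher is at most $1$. Comparing with the teacher, a global minimizer has $R\le M_*(d+3)/2$.

Let $c_j=\frac1n\sum_i|a_j|\,\mathrm{ReLU}(w_j^\top x_i)$, and let $b_j$ be the last coordinate of $w_j$. By Cauchy–Schwarz, $c_j\le\rho_{a_j}\rho_{b_j}$. Also $\phi(\rho^2)\ge\rho-\epsilon$, and at most $n$ neurons are live. Therefore
$$\sum_j\sqrt{c_j}\le\frac12\sum_{j\ \rm live}(\rho_{a_j}+\rho_{b_j})\le2R+n\epsilon\le M_*(d+4)=:\Lambda.$$
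Keep the $s$ neurons with the largest $c_j$. Each discarded neuron has $\sqrt{c_j}\le\Lambda/s$, so the discarded $c_j$ sum to at most $\Lambda^2/s$. ∎

For comparison, the trace of the Hessian can have global minimizers that spend one neuron on each example, even for a simple target (Wen et al., 2023).

**Takeaway.** Adam's regularizer is strictly concave in how a layer shares its work among live units. Any redundancy among them therefore creates an unstable direction.

## 6 A Separation: SGD Can Keep Every Neuron

The proof of Theorem 4.1 also applies with $S\equiv I$. It shows that SGD, with or without momentum, follows (3) with $S=I$ and
$$R_{\rm SGD}=\frac14\sum_c\rho_c^2+\frac\lambda2|\theta|^2.$$
For $\lambda=0$, this is the flow of Li et al. (2022). For ReLU neurons, $R_{\rm SGD}$ is affine along the curves of Lemma 5.1 on every dataset, so the instability disappears. One training example already separates the two optimizers.

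**Proposition 6.1.** *Let $f=\sum_{j\le M}a_j\sigma(w_j)$, with $\sigma$ the rounded ReLU and $\tau<M^{-1/2}$. Use squared loss with label noise, $y^*=4$ and any $\lambda>0$. Draw all weights independently and uniformly from $[M^{-1/2},2M^{-1/2}]$. Then:*

1. *Adam's limit $\theta_\infty$ almost surely has at most one neuron with $|w_j|>\tau$.*
2. *Along the slow flow of SGD, every neuron contributes at least $1/M$ to the output at all times.*

*Proof.* While all $w_j>\tau$, both gradient flow and the slow flow of SGD have the form
$$\dot a_j=-c\,a_j+\mu(t)w_j,\qquad \dot w_j=-c\,w_j+\mu(t)a_j,$$
with $c\ge0$ and $\mu$ common to all neurons. So $w_j\pm a_j$ equals its initial value times a common factor $P_\pm>0$, and $P_+P_-\le1$. Whenever $P_+\ge1$, this gives
$$\min(a_j,w_j)\ge\min(a_j(0),w_j(0))\ge M^{-1/2}>\tau. \tag{4}$$

Under gradient flow, $c=0$ and $\mu=4-f\ge0$. Hence $P_+\ge1$ and (4) persists. Moreover $\dot\mu=-|\theta|^2\mu\le-2\mu$, so $\theta_0\in U$. The rank condition holds because $f=4$ forces some $\sigma(w_j)\neq0$. Claim 1 now follows from Theorem 5.1 and Section 5.4.

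On $\Gamma$, we have $16=4f\le\sum_j(w_j+a_j)^2\le16P_+^2$. So $P_+\ge1$ along the slow flow of SGD as well, and (4) gives claim 2. ∎

**Takeaway.** With the data, noise, penalty and initialization held fixed, Adam's preconditioner reduces the number of live neurons from $M$ to at most one.

## 7 Conclusions

We have proved that Adam with label noise leaves a number of live units that is bounded independently of width and depth. The cause is the concavity of its implicit regularizer, and the effect needs no sparsity-inducing penalty.

The result has several limits. It takes $\eta\to0$ at fixed $\epsilon$ and then $T\to\infty$, and it gives no rate. For exact ReLU we characterize local minimizers only, since the statement about iterates needs a rounded kink. The counts are informative only for layers that are wide relative to the training set, although Lemma 5.1 applies at every width. We do not know whether $D^2$ is optimal for deep networks. General gradient noise, bias correction and decoupled weight decay are not covered.

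## Appendix A: Proof of the Slow Flow Approximation

We prove Theorem 4.1. After an affine change of output coordinates and a constant shift of the loss, we may assume that $y^*=0$, $K=I$ and $L=0$ on $\Gamma$. These changes do not affect $\rho$ or $\Pi$. Write $e_k=\nabla\ell(f(\theta_k),\xi_k)$, and let $\mathbb E_k$ condition on the past. Then
$$\mathbb E_ke_k=f(\theta_k)+O(|f(\theta_k)|^2),\qquad \mathbb E_ke_ke_k^\top=\alpha I+O(|f(\theta_k)|). \tag{5}$$

Let $\mathcal N$ be a small closed neighborhood of $\zeta([0,T])$. We choose it so that, on a slightly larger neighborhood, $J$ has rank $n$ and $L\asymp|f|^2\asymp|\nabla L|^2$. Fix a ball whose interior contains $\mathcal N$ and the gradient flow from $\theta_0$. All processes are stopped if $\theta_k$ leaves this ball, so $g_k,m_k,v_k$ are bounded. Constants may depend on everything except $\eta$ and the auxiliary $\delta$ below. Put
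$$\hat\rho_k=\sqrt{v_k},\qquad \Delta_k=\hat\rho_{k+1}-\hat\rho_k,\qquad S_k=\mathrm{Diag}\big(1/(\hat\rho_k+\epsilon)\big).$$

### A.1 Removing Momentum

Coordinatewise, $-\gamma\hat\rho_k\le\Delta_k\le C\sqrt\gamma$. The total variation of a bounded sequence is at most a constant plus twice its total decrease. Hence, for $l\le k$,
$$|\Delta_k|\le C\sqrt\gamma,\qquad \sum_{i=l}^{k-1}|\Delta_i|\le C\big(1+(k-l)\gamma\big). \tag{6}$$

Let $\bar\beta=\beta_1/(1-\beta_1)$ and $z_k=\theta_k-\eta\bar\beta S_km_k$. Since $(1+\bar\beta)m_{k+1}=\bar\beta m_k+g_k$, we have
$$z_k=\theta_k+O(\eta),\qquad z_{k+1}=z_k-\eta S_kg_k+O(\eta|\Delta_k|). \tag{7}$$

### A.2 Reaching the Manifold and Staying near It

Fix $\nu=\min(r-1,2-r)/4$ and set
$$b=\eta^{1/2-\nu},\quad \omega=\eta^{-2\nu}\Big(\sqrt\eta+\frac{\eta^2}\gamma\Big),\quad k_0=\Big\lceil\frac{\log^2(1/\eta)}\eta\Big\rceil,\quad k_w=\Big\lceil\frac{\log(1/\eta)}\gamma\Big\rceil.$$
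Note that $\omega\to0$ and $(k_0+k_w)\eta^2\to0$. Let $k_*$ be the first $k\ge k_0$ at which one of the following occurs:

- (a) $k=k_T$;
- (b) $z_k\notin\mathcal N$;
- (c) $|f(z_k)|>b$;
- (d) $k\ge k_0+k_w$ and $|\hat\rho_k-\rho(\theta_k)|>\omega$.

**Lemma A.1.** *As $\eta\to0$, $z_{k_0}\to\zeta(0)$ in probability, and the probability that (c) holds at $k_*$ tends to zero.*

*Proof.* Write $L_k=L(z_k)$. We have $\mathbb E_kg_k=\nabla L(z_k)+O(\eta)$ and $|\Delta_k|\le C\sqrt\eta$. For $z_k\in\mathcal N$, Taylor expansion and (7) therefore give
$$\mathbb E_kL_{k+1}\le(1-c\eta)L_k+C\eta^2,\qquad |L_{k+1}-L_k|\le C(\eta\sqrt{L_k}+\eta^2).$$
Expanding the $s$-th power and applying Young's inequality gives, for each integer $s\ge1$,
$$\mathbb E_kL_{k+1}^s\le(1-c\eta)L_k^s+C_s\eta^{s+1}. \tag{8}$$

For $k\le k_0$ we have $v_k=O(k_0\gamma)=o(1)$, so $S_k=\epsilon^{-1}I+o(1)$. By (7), Doob's inequality and Gronwall's lemma, $z_{\lfloor t/\eta\rfloor}$ converges in probability to the gradient flow at time $t/\epsilon$, uniformly on bounded intervals. Given a small $\delta>0$, we can thus choose $t$ so that $k_1=\lfloor t/\eta\rfloor$ satisfies $|z_{k_1}-\zeta(0)|\le\delta$ with probability $1-o(1)$.

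Condition on this event, and kill the process after the step at which it leaves $\mathcal N$. By (8),
$$\mathbb EL_k^s\le(1-c\eta)^{k-k_1}(C\delta)^{2s}+C_s'\eta^s. \tag{9}$$
By (7), the expected maximal displacement over $[k_1,k_0]$ is at most
$$C\eta\sum_{k=k_1}^{k_0}\mathbb E\sqrt{L_k}+C\eta\sqrt{k_0}+C\eta^{3/2}k_0\le C\delta+o(1).$$
Since $\delta$ is arbitrary, the first claim follows. The same estimate bounds the probability of leaving $\mathcal N$ during $[k_1,k_0]$ by $C\delta+o(1)$.

For $k\ge k_0$, the right side of (9) is $O(\eta^s)$. Markov's inequality and a union bound then show that (c) has probability $O(\eta^{2s\nu-2})$ for the killed process. Take $s>1/\nu$ and let $\delta\to0$. ∎

### A.3 An Approximate Projection

For $z$ near $\mathcal N$ and $\hat\rho\ge0$, let $S=\mathrm{Diag}(1/(\hat\rho+\epsilon))$ and
$$X=SJ^\top,\quad B=JX,\quad A=XB^{-1},\quad \Pi=S-AJS,\quad q=\sum_\mu\nabla^2f_\mu\,S\,\nabla f_\mu .$$
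Let $\Xi$ be the symmetric $\mathbb R^p$-valued bilinear form determined by
$$2\,\Xi[By,y]=-(\partial_zA[Xy])\,y\qquad\text{for all }y\in\mathbb R^n. \tag{10}$$
In each coordinate this is a Lyapunov equation with $B\succ0$. So $\Xi$ exists, is unique, and is $C^3$ in $(z,\hat\rho)$. Define
$$\Psi(z,\hat\rho)=z-Af(z)-\Xi[f(z),f(z)].$$
This explicit map plays the role of the preconditioned flow projection of Li, Wen and Lyu (2025).

**Lemma A.2.** *Let $X_\mu$ be the columns of $X$. Uniformly for $z$ near $\mathcal N$ and bounded $\hat\rho$:*

1. *$\Psi-z$, $\partial_{\hat\rho}\Psi$, $\partial_{\hat\rho}^2\Psi$, $\partial_z\Psi\,X$ and $\partial_z\Psi\,S-\Pi$ are all $O(|f|)$.*
2. *$\partial_z\Psi\,Xf=O(|f|^3)$.*
3. *$\sum_\mu\partial_z^2\Psi[X_\mu,X_\mu]=-\Pi q+O(|f|)$.*

*Proof.* Since $AB=X$,
$$\partial_z\Psi\,Xy=-(\partial_zA[Xy])f-2\,\Xi[By,f]+O(|y||f|^2).$$
Taking $y=f$ and using (10) gives claim 2. Claim 1 follows from this identity and the definition of $\Psi$.

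For claim 3, both sides are invariant under orthogonal changes of the output basis. So we may assume that $B$ is diagonal at the given point. Write $\mathbf e_\mu$ for the basis vectors. Up to $O(|f|)$,
$$\partial_z^2\Psi[X_\mu,X_\mu]=-2(\partial_zA[X_\mu])B\mathbf e_\mu-A\,\partial^2f[X_\mu,X_\mu]-2\,\Xi[B\mathbf e_\mu,B\mathbf e_\mu].$$
By (10), $-2\,\Xi[B\mathbf e_\mu,B\mathbf e_\mu]=(\partial_zA[X_\mu])B\mathbf e_\mu$. Differentiating $AB=SJ^\top$ gives
$$(\partial_zA[X_\mu])B\mathbf e_\mu=\Pi\,\nabla^2f_\mu X_\mu-A\,\partial^2f[X_\mu,X_\mu].$$
The $\mu$-th term is therefore $-\Pi\nabla^2f_\mu X_\mu+O(|f|)$. Summing over $\mu$ proves claim 3. ∎

Let $\Psi_k=\Psi(z_k,\hat\rho_k)$ and $k_0\le k<k_*$. By (5) and $\eta\le b^2$,
$$g_k=J(z_k)^\top e_k+O(\eta),\qquad \mathbb E_kg_k=J(z_k)^\top\big(f(z_k)+O(b^2)\big)+\lambda\eta z_k+O(\eta b).$$
Lemma A.2 then gives
$$\partial_z\Psi\,S_kg_k=O(b),\qquad \partial_z\Psi\,S_k\mathbb E_kg_k=\lambda\eta\,\Pi z_k+O(b^3),$$
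$$\mathbb E_k\,\partial_z^2\Psi[S_kg_k,S_kg_k]=-\alpha\Pi q+O(b).$$

Expand $\Psi$ to second order in $z$, and then to first order in $\hat\rho$. The latter remainder is $O(\eta|\Delta_k|+b|\Delta_k|^2)$, and $b|\Delta_k|=O(\eta)$. With $h(z,\hat\rho)=-\Pi(\frac\alpha2q+\lambda z)$, we obtain
$$\Psi_{k+1}-\Psi_k=\eta^2h(z_k,\hat\rho_k)+\mathcal M_k+\partial_{\hat\rho}\Psi(z_k,\hat\rho_k)\,\Delta_k+O(\eta b^3+\eta|\Delta_k|). \tag{11}$$
Here the $\mathcal M_k$ are martingale differences of size $O(\eta b)$. Differentiating (2) shows that $h(z,\rho(z))=-\Pi\nabla R(z)$, which is the vector field in (3).

### A.4 Controlling the Second Moments

**Lemma A.3.** *The probability that (d) holds at $k_*$ tends to zero.*

*Proof.* Sum (11) over any window of length at most $k_w$ within $[k_0,k_*]$. Use (6), Lemma A.2, Azuma's inequality and a union bound over windows. With probability $1-o(1)$, all indices $l,k$ in such windows satisfy
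$$|\theta_k-\theta_l|\le C\big(k_w\eta^2+b\log(1/\eta)\big)=o(\omega).$$

Now let $k_0+k_w\le k\le k_*$, and put $\pi_l=\gamma(1-\gamma)^{k-1-l}$ for $k-k_w\le l<k$. Then $\sum_l\pi_l=1-O(\eta)$ and $\sum_l\pi_l^2\le\gamma$. By (5) and Azuma's inequality, with probability $1-o(1)$ we have
$$\sum_l\pi_le_le_l^\top=\alpha I+O(b)$$
for all such $k$. Moreover,
$$v_{k,c}=\sum_l\pi_lg_{l,c}^2+O(\eta),\qquad g_{l,c}=J_c(\theta_k)^\top e_l+o(\omega).$$
The triangle inequality for the $\pi$-weighted $\ell_2$ norm gives $\hat\rho_{k,c}=\sqrt\alpha\,|J_c(\theta_k)|+o(\omega)$, as required. ∎

**Lemma A.4.** *In probability,*
$$\max_{k\le k_*}\Big|\sum_{l=k_0}^{k-1}\partial_{\hat\rho}\Psi(z_l,\hat\rho_l)\,\Delta_l\Big|\to0 .$$

*Proof.* The coefficients are predictable and are $O(b)$. By (6), the martingale part of the sum has variance at most $Cb^2k_T\gamma^{3/2}=o(1)$, so Doob's inequality controls it. It remains to show that $b\sum_k|\mathbb E_k\Delta_k|\to0$.

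Fix a coordinate $c$ and let $k_0+k_w\le k<k_*$. If $\hat\rho_{k,c}\le\omega$, then $\Delta_{k,c}\ge-\gamma\omega$. Otherwise $\rho_c(\theta_k)\le2\hat\rho_{k,c}$, so $|g_{k,c}|\le C\hat\rho_{k,c}$. We may then expand the square root:
$$\mathbb E_k\Delta_{k,c}=\gamma\,\frac{\mathbb E_kg_{k,c}^2-\hat\rho_{k,c}^2}{2\hat\rho_{k,c}}+O(\gamma^2)=O(\gamma\omega).$$
The last step uses $(\mathbb E_kg_{k,c}^2)^{1/2}=\rho_c(\theta_k)+O(b)=\hat\rho_{k,c}+O(\omega)$.

In both cases, the negative part of $\mathbb E_k\Delta_{k,c}$ is $O(\gamma\omega)$. During the first $k_w$ steps after $k_0$ it is $O(\gamma)$. By optional stopping,
$$\mathbb E\sum_{k=k_0}^{k_*-1}\mathbb E_k\Delta_{k,c}=\mathbb E(\hat\rho_{k_*,c}-\hat\rho_{k_0,c})=O(1).$$
Using $|x|=x+2x_-$, we conclude that
$$b\,\mathbb E\sum_{k=k_0}^{k_*-1}|\mathbb E_k\Delta_{k,c}|\le Cb\,(1+k_w\gamma+k_T\gamma\omega)\le C\eta^{-3\nu}\big(\sqrt\eta+\gamma/\eta\big)\to0.$$
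∎

### A.5 Proof of Theorem 4.1

Sum (11) from $k_0$. The martingale has variance $O(k_T\eta^2b^2)=o(1)$. By (6), the remainders total $O(\eta^{1/2-3\nu}+\gamma/\eta)=o(1)$. Lemma A.4 removes the terms involving $\partial_{\hat\rho}\Psi$. Outside the first $k_w$ steps, $\hat\rho_l=\rho(z_l)+O(\omega)$. Together with Lemma A.1, this gives
$$z_k=\zeta(0)+\eta^2\sum_{l=k_0}^{k-1}h(z_l,\rho(z_l))+o_{\mathbb P}(1),$$
uniformly for $k_0\le k\le k_*$.

The vector field is Lipschitz on $\mathcal N$. Gronwall's lemma therefore yields
$$\max_{k_0\le k\le k_*}|z_k-\zeta(k\eta^2)|\to0$$
in probability. This excludes (b) with probability $1-o(1)$. Lemmas A.1 and A.3 exclude (c) and (d). Hence $k_*=k_T$ with probability $1-o(1)$, and (7) finishes the proof. ∎

For SGD, take $S\equiv I$ and $\Delta_k=0$, and omit (d) and Section A.4.

## Appendix B: Proof of Convergence to Stable Points

We prove Theorem 4.2. Along (3), $R$ is nonincreasing. Since $R\ge\lambda|\theta|^2/2$, the flow is bounded when $\lambda>0$. The manifold $\Gamma$ is closed, so bounded solutions exist for all time.

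Locally, $\Gamma$ is the graph of a $C^5$ subanalytic map over $p-n$ of the coordinates. In such a chart the flow reads
$$\dot x=-G(x)\nabla\tilde R(x),$$
where $\tilde R$ is $C^2$ and subanalytic, and $G$ is Lipschitz, symmetric and positive definite.

**Lemma B.1.** *Every bounded trajectory converges to a critical point of $R|_\Gamma$.*

*Proof.* We use the standard Łojasiewicz argument (Absil et al., 2005). Let $x_\infty$ be an accumulation point, and normalize $\tilde R(x_\infty)=0$. The value along the trajectory decreases to $0$. If it reaches $0$, the trajectory is constant from then on.

Otherwise, we use that a $C^1$ subanalytic function satisfies $|\tilde R|^\vartheta\le C|\nabla\tilde R|$ near $x_\infty$, for some $\vartheta\in(0,1)$ (Bolte et al., 2007). In that neighborhood,
$$-\frac d{dt}\tilde R^{1-\vartheta}\ge c\,|\dot x|.$$
Once the trajectory is close enough to $x_\infty$, its remaining length is too small for it to leave the neighborhood. It therefore has finite length and converges. The limit is an equilibrium, and hence a critical point. ∎

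**Lemma B.2.** *The points of $\Gamma$ whose trajectories converge to a critical point that is not stable form a null subset of $\Gamma$.*

*Proof.* Center a chart at such a critical point, and change coordinates linearly so that $G(0)=I$. Let $\mathcal H=\nabla^2\tilde R(0)$. The vector field is $-\mathcal Hx-\mathcal E(x)$, where
$$\mathcal E=(G-I)\nabla\tilde R+(\nabla\tilde R-\mathcal Hx).$$
The first term is a product of two Lipschitz maps that vanish at $0$. The second is $C^1$ with zero derivative at $0$. Thus the Lipschitz constant of $\mathcal E$ on a ball around $0$ tends to zero with the radius.

Choose $\mu>0$ so that all negative eigenvalues of $\mathcal H$ are at most $-\mu$. Take a closed ball on which $\mathrm{Lip}(\mathcal E)\le\mu/4$, and consider two trajectories that stay in it forever. Split their difference as $(x_-,x_+)$, along the negative and nonnegative eigenspaces of $\mathcal H$. Whenever $|x_-|\ge|x_+|$,
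$$\frac12\frac d{dt}\big(|x_-|^2-|x_+|^2\big)\ge\mu|x_-|^2-\frac\mu4\big(|x_-|^2+|x_+|^2\big)\ge\frac\mu2\big(|x_-|^2-|x_+|^2\big).$$
If $|x_-|>|x_+|$ initially, the difference would grow exponentially, which is impossible. So the closed set of points trapped in the ball meets each translate of the negative eigenspace at most once. By Fubini's theorem it is null.

We finish with the covering argument of Lee et al. (2016) and Panageas and Piliouras (2017). The interiors of countably many such balls cover all critical points that are not stable. A trajectory converging to one of these points lies in one of the trapped sets at some integer time. The backward flow is locally Lipschitz, so it maps null sets to null sets. Taking the countable union proves the lemma. ∎

*Proof of Theorem 4.2.* The map $\Phi:U\to\Gamma$ is the identity on $\Gamma$, so it is a submersion near $\Gamma$. It is invariant under the gradient flow, whose time-$t$ maps are local diffeomorphisms. Hence $\Phi$ is a submersion on all of $U$, and preimages of null subsets of $\Gamma$ are Lebesgue-null. Lemmas B.1 and B.2 now give the theorem. ∎
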